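# Worst-case approximation ratios of backward elimination and iterative magnitude pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward elimination fits a sparse linear model by deleting one variable at a time and refitting the rest. In network pruning it is known as Optimal Brain Surgeon, and the variant that deletes the smallest coefficient is iterative magnitude pruning. However, the known optimality guarantees for these methods require a strong sparse signal, and their loss relative to the best subset on general inputs has not been characterized. In this paper, we determine how their worst-case approximation ratios depend on the number of variables $p$ and the condition number $\kappa$ of the Gram matrix. We show that both ratios grow as a positive power of $p$ for every $\kappa>1$, whereas one-shot pruning has ratio at most $\kappa$. For large $\kappa$, the exponent is $(1+o(1))\sqrt\kappa$ for backward elimination and $\Theta(\kappa)$ for magnitude pruning. For $\kappa$ near one, both exponents are $\exp(-(\pi^2+o(1))/\log\kappa)$. Finally, we locate a sharp transition between bounded and unbounded ratios at $\kappa=1+\pi^2/\log\log p$.

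## 1 Introduction

Fitting a dense model and then removing its least useful terms is one of the oldest ways to obtain a sparse model. *Backward elimination* (BE) repeatedly deletes the variable whose removal increases the least-squares loss the least [18]. Applied to a quadratic model of a network's loss, this rule is Optimal Brain Surgeon [14], which underlies current post-training compression methods [11]. *Iterative magnitude pruning* (IMP) instead deletes the smallest refitted coefficient. It is used to compress networks [13], to find lottery tickets [10], and to identify dynamical systems [3]. Here, we ask how much larger the loss of these two methods can be than the loss of the best subset.

Best subset selection is NP-hard [19], and forward greedy methods have a well-developed approximation theory. Das and Kempe [7] bounded their explained variance in spectral terms. Under a restricted isometry condition, $O(k)$ steps of orthogonal matching pursuit come within a constant factor of the best $k$-term error for every response [5, 22]. Much less is known in the backward direction. Couvreur and Bresler [6] proved that BE finds the best subset when the optimal residual is small enough. Ament and Gomes [1] made this condition explicit and extended it to IMP: the residual norm must be below $\sigma_{\min}(X)/2$ times the smallest optimal coefficient. Wu et al. [21] pointed out the lack of guarantees for Optimal Brain Surgeon and proved local convergence for iterative variants, without bounding the loss of the full greedy sequence of deletions. We know of no earlier work that decides whether BE or IMP has a bounded approximation ratio, even on nearly orthogonal designs.

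We show that neither does. For each fixed $\kappa>1$, the worst-case ratio grows polynomially in $p$, with the exponents in Table 1.

| Method | Exponent of $p$ as $\kappa\downarrow1$ | Exponent of $p$ as $\kappa\to\infty$ |
|---|---|---|
| BE (Optimal Brain Surgeon) | $\exp(-(\pi^2+o(1))/\log\kappa)$ | $(1+o(1))\sqrt\kappa$ |
| IMP | $\exp(-(\pi^2+o(1))/\log\kappa)$ | $\Theta(\kappa)$ |
| One-shot pruning | $0$ | $0$ |

*Table 1: Growth of the worst-case approximation ratio (Thm. 5.2).*

We make three contributions:

1. We prove approximation guarantees for BE and IMP that hold for every response vector, with no assumption on signal strength.
2. We construct instances that match these guarantees in both regimes of Table 1. They show that no fixed restricted isometry constant gives a constant-factor guarantee, even if the methods may keep any fixed multiple of $k$ variables.
3. We separate the two deletion rules. Using curvature in the deletion score reduces the worst-case exponent from order $\kappa$ to $\sqrt\kappa$.

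Sec. 2 defines the methods and reviews related techniques. Sec. 3 describes the elimination path. We state the guarantees in Sec. 4, and the worst-case instances and resulting exponents in Sec. 5. All proofs are in the Appendix.

## 2 Background

### 2.1 Subset selection by successive deletion

Let $X$ have $p$ linearly independent columns, let $y$ be a response vector, and let $w$ be the ordinary least-squares solution. We write $H=X^TX$, and the *condition number* of an instance means that of $H$. For $A\subseteq[p]$, let $u^A$ be the least-squares solution supported on $A$. Its excess loss and the best $k$-term excess loss are
$$L(A)=(u^A-w)^TH(u^A-w),\qquad \mathrm{OPT}_k=\min_{|S|=k}L(S).$$
The residual sum of squares equals $L(A)$ plus a nonnegative constant, which is zero in our constructions. It therefore has the same worst-case ratios as $L$.

Put $\mathrm{se}_j(A)=[(H_{AA})^{-1}]_{jj}^{1/2}$. Deleting $j$ from $A$ increases the loss by $(u^A_j/\mathrm{se}_j(A))^2$ [14, 18].

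> **Algorithm 1: Successive deletion**
>
> **Input:** design $X$, response $y$, number of variables to keep $s$.
>
> 1. Set $A=[p]$.
> 2. While $|A|>s$, compute $u^A$ and delete an index $j\in A$ of smallest score. The score is $|u_j^A|/\mathrm{se}_j(A)$ for BE and $|u^A_j|$ for IMP.
>
> **Output:** the remaining set $A_s$.

All our upper and lower bounds hold for every way of breaking ties.

For the upper bounds, we rescale an instance of condition number at most $\kappa$ so that
$$\kappa^{-1}I\preceq H\preceq I.\tag{1}$$
Then every set $S$ satisfies
$$\kappa^{-1}\|w_{S^c}\|^2\le L(S)\le\|w_{S^c}\|^2.\tag{2}$$
One-shot pruning keeps the $k$ entries of $w$ of largest magnitude. By (2), its loss is at most $\kappa\,\mathrm{OPT}_k$.

### 2.2 Reverse greedy algorithms and triangular factorization

The analogous worst-case question has been studied in clustering. Chrobak, Kenyon and Young [4] analyzed reverse greedy for $k$-median, and Hershkowitz and Kehne [15] did so for $k$-center. Our elementary bound, Thm. 4.1(i), uses an averaging argument in the spirit of [4].

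The sharper results use several classical ideas. Sequential Optimal Brain Surgeon updates can be read from a Cholesky factor of $H^{-1}$, as in [12]. Leamer [17] showed that deleting a variable cannot reverse the sign of a coefficient with a larger $t$-statistic. Triangular truncation has a norm that grows logarithmically with dimension [2, 16], and a similar factor appears in Cholesky perturbation bounds [8]. Our arguments near $\kappa=1$ use the conjugate-function mechanism behind these facts. The construction for IMP uses Rudin–Shapiro signs [20].

## 3 The elimination path

We first express the whole path through one triangular matrix. Write $z1_A$ for the vector $z$ with its entries outside $A$ set to zero.

**Lemma 3.1.** *Fix an ordering of the variables. Let $H^{-1}=CC^T$, where $C$ is lower triangular with positive diagonal, and let $z=C^{-1}w$. For $A=\{t+1,\dots,p\}$,*
$$u^A=C(z1_A),\qquad L(A)=\sum_{i\le t}z_i^2,\qquad \mathrm{se}_j(A)^2=\sum_{i\in A}C_{ji}^2\quad(j\in A).$$
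*Under (1), we also have $\mathrm{se}_j(A)\ge1$ and $\|C_{A,A^c}\|\le\sqrt{\kappa-1}$.*

Every such pair $(C,z)$ comes from an instance, namely $X=C^{-1}$ and $y=z$.

For the upper bounds, we run Algorithm 1 until no variable remains and number the variables in order of deletion. Let $u^{(t)}$ be the fit after $t$ deletions. Changing the sign of a column does not affect the scores, so we assume $w\ge0$.

**Lemma 3.2.** *Assume (1). For BE with any $\kappa$, and for IMP with $\kappa<2$,*
$$u_j^{(t-1)}\ge z_t\ge0\qquad\text{for all }j\ge t.$$

For BE, the preservation of signs is Leamer's observation. IMP can reverse signs when $\kappa$ is large, and this accounts for the difference between the two methods.

## 4 Approximation guarantees

We allow the methods to keep $s\ge k$ variables and compare them with the best $k$.

**Theorem 4.1.** *Suppose the condition number is at most $\kappa$. Let $0\le k\le s<p$ and $Q=(p-k+1)/(s-k+1)$.*

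*(i) Both methods satisfy*
$$L(A_s)\le\kappa\,Q^{\kappa}\,\mathrm{OPT}_k.$$

*(ii) For every $\gamma>\sqrt\kappa$, BE satisfies*
$$L(A_s)\le\kappa\left(\frac{\gamma+1}{\gamma-\sqrt\kappa}\right)^{2\gamma+2}Q^\gamma\,\mathrm{OPT}_k.$$

*(iii) For every $\eta\in(0,1)$ there are constants $K_\eta$ and $\kappa_\eta>1$ such that, if $1<\kappa\le\kappa_\eta$, both methods satisfy*
$$L(A_s)\le K_\eta\,Q^\gamma\,\mathrm{OPT}_k,\qquad \gamma=\exp\left(-\frac{(1-\eta)\pi^2}{\log\kappa}\right).$$

Parts (ii) and (iii) control a fractional moment of the running maximum of $z_t$. Whenever this maximum increases, every remaining coefficient is at least as large as the new maximum. Since signs are preserved, these lower bounds can be added over time without cancellation. This gives (ii).

For (iii), we show that a large loss forces a reweighted Cholesky factor to turn a vector through almost a right angle. The next lemma limits how fast this can happen.

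**Lemma 4.1.** *Let $C$ be real and lower triangular, with singular values in $[1,\sqrt\kappa]$ and $\kappa\le2$. Let $D$ be diagonal with positive nondecreasing entries, and set $Y(\xi)=D^{-\xi}CD^{\xi}$. For a real vector $x\ne0$ and $0<\xi_1<\xi_2$,*
$$\angle\big(Y(\xi_1)x,\,Y(\xi_2)x\big)\le(\sqrt\kappa-1)\left(2+\frac1\pi\log\frac{\xi_2}{\xi_1}\right).$$

## 5 Worst-case instances

### 5.1 Construction

Our instances have $k$ large coefficients and many small ones, with the small ones arranged in blocks of decreasing size. Deleting a block drives the next large coefficient nearly to zero, while later blocks compensate for it. That coefficient is then deleted at almost no cost. The cost appears when the compensating blocks are deleted, and their deletion cancels the next, larger coefficient.

We describe the interactions between blocks by a matrix power series
$$M(\zeta)=\begin{pmatrix}1-a(\zeta)&f(\zeta)\\ b(\zeta)&g(\zeta)\end{pmatrix}.$$
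Its coefficients $a_\ell,b_\ell,f_\ell,g_\ell$ are real and absolutely summable, with $a_0=f_0=0$ and $g_0>0$. We require the following for some $r,\theta\in(0,1)$ and $\beta,\sigma_1,\sigma_2>0$.

(A.1) The singular values of $M(\zeta)$ lie in $[\sigma_1,\sigma_2]$ for all $|\zeta|\le1$.

(A.2) We have $a_\ell\ge0$, $a(r)=1$, and $\sum_{i>\ell}a_ir^i\ge(\theta r)^\ell$ for all $\ell\ge0$.

(A.3) We have $\sum_{i\le\ell}b_ir^i\ge\beta$ for all $\ell\ge0$.

Condition (A.1) controls the condition number. Conditions (A.2) and (A.3) keep the small and the large coefficients, respectively, from being deleted too early.

**Lemma 5.1.** *Assume (A.1)–(A.3). Let $q>\theta^{-2}$ and $s\ge k\ge2$ satisfy $3\sigma_2/\sqrt s<\min\{\beta,\theta\sqrt q-1\}$. There is an instance with*
$$p\le\left(1+\frac q{(q-1)^2}\right)sq^k,\qquad \operatorname{cond}(H)\le\frac{\sigma_2^2}{\sigma_1^2}\,(1+s^{-1/2})^4,$$
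*on which BE satisfies*
$$L(A_s)\ge r^{-2(k-1)},\qquad \mathrm{OPT}_k\le\frac{16\sigma_2^2}{\sigma_1^2(1-r)^2}.$$
*If $g_0=1$, the same holds for IMP.*

Two choices of $M$ give the first two parts of the next theorem. The third part needs a separate construction in which signs change.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Consider any of these cases:*

*(i) either method, with $\kappa>1$ sufficiently close to one and $\gamma=c\,e^{-\pi^2/\log\kappa}/\log(1/\log\kappa)$;*

*(ii) BE, with $\gamma>1$ and $\gamma(1+\sqrt2\,\gamma^{-1/4})^2<\sqrt\kappa$;*

*(iii) IMP, with $\kappa$ sufficiently large and $\gamma=c\kappa$.*

*Then there are $q,K>1$, depending only on $\kappa$ and $\gamma$, such that for every sufficiently large $k$ and every $s\ge k$, some instance of condition number at most $\kappa$ satisfies*
$$p\le Ksq^k,\qquad L(A_s)\ge K^{-1}q^{\gamma k}\,\mathrm{OPT}_k>0.$$

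In particular, the ratio is at least a constant times $(p/s)^\gamma$. It tends to infinity with $k$ however large $s/k$ is chosen.

### 5.2 Exponents and the threshold for a bounded ratio

For each method, let $R(p,\kappa)$ be the supremum of $L(A_k)/\mathrm{OPT}_k$. The supremum runs over instances with at most $p$ variables and condition number at most $\kappa$, and over all $k$ with $\mathrm{OPT}_k>0$. Let $\gamma_-(\kappa)$ and $\gamma_+(\kappa)$ be the lower and upper limits of $\log R(p,\kappa)/\log p$ as $p\to\infty$.

**Theorem 5.2.**

*(i) For both methods and every $\kappa>1$, we have $0<\gamma_-(\kappa)\le\gamma_+(\kappa)<\infty$.*

*(ii) As $\kappa\to\infty$,*
$$\text{BE:}\quad\sqrt\kappa-O(\kappa^{3/8})\le\gamma_-\le\gamma_+\le\sqrt\kappa,\qquad\quad\text{IMP:}\quad c\kappa\le\gamma_-\le\gamma_+\le\kappa.$$

*(iii) As $\kappa\downarrow1$, both methods have $\gamma_\pm(\kappa)=\exp(-(\pi^2+o(1))/\log\kappa)$.*

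*(iv) Fix $t>0$ and let $\kappa_p=1+t/\log\log p$. For both methods, $R(p,\kappa_p)$ stays bounded as $p\to\infty$ if $t<\pi^2$, and tends to infinity if $t>\pi^2$.*

## 6 Conclusion and discussion

We have shown that refitting after each deletion can be polynomially worse than pruning once, on designs arbitrarily close to orthogonal. The second-order score limits this loss because it preserves signs, which lowers the exponent from order $\kappa$ to $\sqrt\kappa$.

Some questions remain. Our bounds do not give the exact exponent at a fixed intermediate $\kappa$, or the leading constant for IMP at large $\kappa$. They concern single deletions and designs of full column rank, so deletion in batches and underdetermined designs need a separate analysis. Finally, the responses in our lower bounds are chosen adversarially. It would be interesting to know whether an exactly sparse signal with Gaussian noise prevents this behavior on every well-conditioned design.

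## A Notation

| Symbol | Meaning |
|---|---|
| $H,\ w$ | Gram matrix and full least-squares solution |
| $u^A,\ L(A)$ | fit supported on $A$ and its excess loss |
| $k,\ s$ | size of the comparison subset and of the output |
| $C,\ z$ | Cholesky factor of $H^{-1}$, and $C^{-1}w$ |
| $u^{(t)}$ | fit after $t$ deletions |
| $\lVert\cdot\rVert$ | Euclidean norm or operator norm |
| $\mathrm i$ | imaginary unit |

## B Proof of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Write $u=Cv$. Since $C$ and $C^{-1}$ are lower triangular, $u$ is supported on $A$ exactly when $v$ is. The excess loss is $\|v-z\|^2$, which is minimized at $v=z1_A$. This gives the first two formulas.

The columns of $C^{-1}$ indexed by $A$ vanish outside $A$. Hence $(H_{AA})^{-1}=C_{AA}C_{AA}^T$, which gives the third formula. Under (1), $C_{AA}C_{AA}^T\succeq I$ and
$$C_{A,A^c}C_{A,A^c}^T+C_{AA}C_{AA}^T=(H^{-1})_{AA}\preceq\kappa I.$$
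The two inequalities follow. ∎

*Proof of Lemma 3.2.* By Lemma 3.1,
$$u_j^{(t)}=u_j^{(t-1)}-C_{jt}z_t,\qquad u_t^{(t-1)}=C_{tt}z_t.$$
Let $A=\{t,\dots,p\}$, so that $C_{tt}=\mathrm{se}_t(A)\ge1$, and let $j>t$.

For BE, the choice of $t$ gives $|u_j^{(t-1)}|\ge\mathrm{se}_j(A)|z_t|$, where $\mathrm{se}_j(A)\ge1$ and $\mathrm{se}_j(A)>|C_{jt}|$. For IMP, it gives $|u_j^{(t-1)}|\ge C_{tt}|z_t|$, where $C_{tt}\ge1>\sqrt{\kappa-1}\ge|C_{jt}|$.

In both cases $|u_j^{(t-1)}|\ge|z_t|$ for all $j\ge t$. For $j>t$, the update is either zero or strictly smaller in magnitude than $u_j^{(t-1)}$. Each coefficient thus keeps the sign of $w_j\ge0$ until it is deleted. In particular, $z_t\ge0$. ∎

## C Proof of Lemma 4.1

*Proof.* The entries of $Y(\xi)$ are $C_{ji}(D_{ii}/D_{jj})^\xi$ with $i\le j$. Hence $Y$ is bounded and analytic on $\operatorname{Re}\xi\ge0$, and so is $Y^{-1}=D^{-\xi}C^{-1}D^\xi$. On the imaginary axis, $Y$ is unitarily equivalent to $C$. Bounded harmonic functions on a half-plane are the Poisson integrals of their boundary values [9]. Thus $\|Y\|\le\sqrt\kappa$ and $\|Y^{-1}\|\le1$ throughout the half-plane.

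Define the harmonic matrix functions
$$P_\pm=Y\pm\sqrt\kappa\,(Y^{-1})^*.$$
Their singular values are $|\sigma\pm\sqrt\kappa/\sigma|$, where $\sigma\in[1,\sqrt\kappa]$ runs over the singular values of $Y$. Therefore $\|P_-\|\le\sqrt\kappa-1$ and $\|P_+x\|\ge2\|x\|$.

Write $\xi=\alpha+\mathrm i\omega$. Direct differentiation gives $\partial_\omega P_-=\mathrm i\,\partial_\alpha P_+$. The derivative in $\omega$ of the Poisson kernel $\alpha/(\pi(\alpha^2+\omega^2))$ has $L^1$ norm $2/(\pi\alpha)$. Hence
$$\|\partial_\alpha P_+\|\le\frac{2(\sqrt\kappa-1)}{\pi\alpha}.$$
Along the positive real axis, the direction of the real vector $P_+(\alpha)x$ therefore moves at speed at most $(\sqrt\kappa-1)/(\pi\alpha)$.

Finally, $P_+x=2Yx-P_-x$ and $\|2Yx\|\ge2\|x\|$. The angle between $P_+x$ and $Yx$ is thus at most $\arcsin((\sqrt\kappa-1)/2)\le\sqrt\kappa-1$. Integrate the speed from $\xi_1$ to $\xi_2$ and add this angle at both endpoints. ∎

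## D Proof of Theorem 4.1

*Proof.* Assume (1). Let $J$ be the complement of an optimal $k$-subset. Put $n=|J|=p-k$ and $W=\|w_J\|$. By (2), $W^2\le\kappa\,\mathrm{OPT}_k$.

**Part (i).** Suppose the current set $A$ has $k+l$ elements, with $l\ge1$. At least $l$ of them lie in $J$. Since $\mathrm{se}_j(A)\ge1$, either method increases the loss by at most $\min_{j\in A}(u_j^A)^2$.

On $A$ we have $u^A=w_A-C_{A,A^c}z_{A^c}$. By Lemma 3.1 and Cauchy–Schwarz, the increase is at most
$$\frac{\big(W+\sqrt{(\kappa-1)L(A)}\big)^2}{l}\le\frac\kappa l\,\big(W^2+L(A)\big).$$
So $W^2+L$ is multiplied by at most $1+\kappa/l\le(1+1/l)^\kappa$. Taking the product over $l=s-k+1,\dots,p-k$ proves (i).

**Setup for (ii) and (iii).** If $W=0$, then $\mathrm{OPT}_k=0$ and (i) gives $L(A_s)=0$. Otherwise, rescale $y$ so that $W^2=n$. Define
$$Z_0=1,\qquad Z_t=\max\{1,z_1,\dots,z_t\}\ \ (t\le n),\qquad Z_t=Z_n\ \ (t>n),$$
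$$\mu=\frac1{1+\gamma},\qquad\nu=\frac\gamma{1+\gamma},\qquad\Phi^2=\sum_{t\le n}Z_t^{2\mu}.$$
Since $Z$ is nondecreasing, $Z_{p-s}^{2\mu}\le\Phi^2/(s-k+1)$. Consequently,
$$L(A_s)\le Z_{p-s}^{2\nu}\,\Phi^2\le\kappa\left(\frac{\Phi^2}n\right)^{1+\gamma}Q^\gamma\,\mathrm{OPT}_k.\tag{3}$$
It remains to bound $\Phi/\sqrt n$.

For real $\lambda$, let $v^\lambda$ have entries $Z_t^\lambda z_t$ for $t\le n$ and zero for $t>n$. Summation by parts gives
$$Cv^\lambda=\sum_{t\le n}Z_t^\lambda\big(u^{(t-1)}-u^{(t)}\big)=w+\sum_{t\le n}\big(Z_t^\lambda-Z_{t-1}^\lambda\big)u^{(t-1)}-Z_n^\lambda u^{(n)}.$$
All the vectors $u^{(t)}$ are nonnegative by Lemma 3.2. If $Z_t>Z_{t-1}$, then $z_t=Z_t$, and so $u_j^{(t-1)}\ge Z_t$ for $j\ge t$. Taking $\lambda=-\nu$, we obtain for every $j\in[p]$
$$(w-Cv^{-\nu})_j\ge\sum_{t\le j}\big(Z_{t-1}^{-\nu}-Z_t^{-\nu}\big)Z_t\ge\int_1^{Z_j}\nu\omega^{-\nu}\,d\omega=\gamma(Z_j^\mu-1).\tag{4}$$
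For $\lambda>0$ and $j\le n$, we have $u_j^{(n)}=0$, and the same argument gives
$$(Cv^\lambda)_j\ge\int_1^{Z_j}\lambda\omega^{\lambda}\,d\omega=\frac\lambda{\lambda+1}\big(Z_j^{\lambda+1}-1\big).\tag{5}$$

**Part (ii).** Since $|J|=n$ and $Z$ is nondecreasing, $\sum_{j\in J}Z_j^{2\mu}\ge\Phi^2$. Also $\|v^{-\nu}\|\le\Phi$ and $\|C\|\le\sqrt\kappa$. Taking norms over $J$ in (4) gives
$$\gamma(\Phi-\sqrt n)\le\sqrt n+\sqrt\kappa\,\Phi.$$
Thus $\Phi/\sqrt n\le(\gamma+1)/(\gamma-\sqrt\kappa)$, and (3) proves (ii).

**Part (iii).** Choose $\delta\in(0,1/10]$, depending only on $\eta$, such that
$$\arcsin(1-5\delta)-\arcsin(2\delta)\ge(1-\eta/2)\frac\pi2.\tag{6}$$
Assume $\kappa-1\le\delta^2$, and suppose for contradiction that $\sqrt n\le\delta\Phi$.

Let $C_n$ be the leading $n\times n$ block of $C$. Its singular values lie in $[1,\sqrt\kappa]$, because $C_nC_n^T$ is a principal block of $H^{-1}$. Put
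$$D=\operatorname{diag}(Z_1,\dots,Z_n),\quad Y(\xi)=D^{-\xi}C_nD^\xi,\quad x=D^{-\nu}z_{[n]},\quad J_0=J\cap[n].$$
Then $\|x\|\le\Phi$.

We first show that $J_0$ carries most of $\Phi$. Let $l=|[n]\setminus J|=|J\setminus[n]|$. Since $\Phi>\sqrt n$, we have $Z_n>1$, so $Z_n=z_t$ for some $t\le n$. Lemmas 3.1 and 3.2 give
$$\sqrt l\,Z_n\le\big\|u^{(t-1)}_{J\setminus[n]}\big\|\le\sqrt n+\delta\|z_{[n]}\|.$$
Multiplying by $Z_n^{-\nu}$ gives $\sqrt l\,Z_n^\mu\le\sqrt n+\delta\|x\|\le2\delta\Phi$. Hence
$$\big\|(Z_j^\mu)_{j\in J_0}\big\|\ge(1-2\delta)\Phi.$$

Now compare $x'=Y(\nu)x$ with $x''=Y(\nu+1/\delta)x$. By (5) with $\lambda=1/\delta$, we have $x''_j\ge(Z_j^\mu-1)/(1+\delta)$. Therefore
$$\|x''_{J_0}\|\ge(1-4\delta)\Phi,\qquad\|x''\|\le(1+\delta)\|x\|\le(1+\delta)\Phi.$$
It follows that $\|x''_{J_0}\|/\|x''\|\ge1-5\delta$ and $\|x\|\ge\Phi/2$.

On the other hand, $x'=D^{-\nu}w_{[n]}$. Thus $\|x'_{J_0}\|\le W\le\delta\Phi$, while $\|x'\|\ge\|x\|\ge\Phi/2$. This gives $\|x'_{J_0}\|/\|x'\|\le2\delta$.

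Apply Cauchy–Schwarz separately on $J_0$ and its complement. By (6), we get $\angle(x',x'')\ge(1-\eta/2)\pi/2$. But $\gamma\le1$ and $\nu\ge\gamma/2$, so Lemma 4.1 bounds this angle by
$$(\sqrt\kappa-1)\left(2+\frac1\pi\log\frac3{\delta\gamma}\right).$$
This tends to $(1-\eta)\pi/2$ as $\kappa\downarrow1$, a contradiction for $\kappa\le\kappa_\eta$. Hence $\Phi/\sqrt n<1/\delta$, and (3) proves (iii) with $K_\eta=2\delta^{-4}$. ∎

## E Proof of Lemma 5.1

*Proof.* The first row of $M(0)$ is $(1,0)$, so $\sigma_1\le1\le\sigma_2$. By Parseval's identity, the coefficients in each row of $M$ have Euclidean norm at most $\sigma_2$.

**The instance.** Let $N_k=s$ and $N_m=\lceil qN_{m+1}\rceil$ for $m<k$. The variables are ordered as
$$B_1,\tau_1,B_2,\tau_2,\dots,B_k,\tau_k,$$
where $B_m$ is a block of $N_m$ variables and $\tau_m$ is a single variable. By induction, $N_m+\frac1{q-1}\le q^{k-m}(s+\frac1{q-1})$. Summing gives the bound on $p$.

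For a vector $v$, write $\bar v_m=N_m^{-1/2}\sum_{j\in B_m}v_j$. Define $C^0$ by
$$(C^0v)_j=v_j+N_m^{-1/2}\sum_{\ell=1}^{m-1}\big(-a_\ell\bar v_{m-\ell}+f_\ell v_{\tau_{m-\ell}}\big)\qquad(j\in B_m),$$
$$(C^0v)_{\tau_m}=\sum_{\ell=0}^{m-1}\big(b_\ell\bar v_{m-\ell}+g_\ell v_{\tau_{m-\ell}}\big).$$
Let $E$ replace each $v_{\tau_m}$ by $v_{\tau_m}-N_m^{-1/2}\bar v_m$ and leave the other entries unchanged. We take
$$C=C^0E,\qquad z_j=\rho_m:=r^{-m}N_m^{-1/2}\quad\text{for }j\in B_m\cup\{\tau_m\}.$$
The matrix $C$ is lower triangular with positive diagonal, whatever order is used within each block.

**Condition number.** In the orthonormal coordinates $(\bar v_m,v_{\tau_m})_{m\le k}$, the matrix $C^0$ is block Toeplitz with symbol $M$. On the orthogonal complement it is the identity. By Lemma H.1, its singular values lie in $[\sigma_1,\sigma_2]$.

Also $(E-I)^2=0$ and $\|E-I\|\le s^{-1/2}$, so $\|E^{\pm1}\|\le1+s^{-1/2}$. This proves the bound on $\operatorname{cond}(H)$. It also gives $\|C\|\le2\sigma_2$ and $\|H\|\le4/\sigma_1^2$.

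**Order of deletion.** Suppose the active set $A$ consists of a fraction $\phi\in[0,1]$ of $B_m$, the variable $\tau_m$, and all later variables. By Lemma 3.1, $u^A=C^0v$ with $v=E(z1_A)$. Here $\bar v_m=\phi r^{-m}$, and $\bar v_{m'}=r^{-m'}$ for $m'>m$. Moreover $v_{\tau_m}=(1-\phi)\rho_m$, and $v$ vanishes at every other $\tau_{m'}$. We check the four kinds of active variable.

*(a) A variable $j\in B_m$.* We have $u_j^A=\rho_m$ and $\mathrm{se}_j(A)=1$. Both scores equal $\rho_m$.

*(b) The variable $\tau_m$.* Its row of $C$ has diagonal entry $g_0$. At each variable of $B_m$ it has the entry $b_0N_m^{-1/2}-g_0N_m^{-1}$, which is positive because $b_0\ge\beta$ and $\beta\sqrt s>\sigma_2\ge g_0$. Its BE score is therefore $\rho_m$ times the ratio of the $\ell_1$ and $\ell_2$ norms of the active part of this row. The score exceeds $\rho_m$ if $\phi>0$ and equals $\rho_m$ if $\phi=0$. When $g_0=1$, the same is true of its IMP score.

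*(c) A variable $j\in B_{m+\ell}$ with $\ell\ge1$.* We have $\rho_{m+\ell}\ge(\sqrt q/r)^\ell\rho_m$. By (A.2),
$$u_j^A\ge\rho_{m+\ell}\Big(1-\sum_{i\le\ell}a_ir^i\Big)-\frac{\sigma_2\rho_m}{\sqrt s}\ge\rho_m\Big(\theta\sqrt q-\frac{\sigma_2}{\sqrt s}\Big).$$
The off-diagonal part of row $j$ of $C^0$ has norm at most $\sigma_2/\sqrt s$. Row $j$ of $E$ is a coordinate vector and $\|E\|\le2$, so $\mathrm{se}_j(A)\le1+2\sigma_2/\sqrt s$. Both scores exceed $\rho_m$ by the assumption on $s$.

*(d) A variable $\tau_{m+\ell}$ with $\ell\ge1$.* By (A.3),
$$u^A_{\tau_{m+\ell}}\ge r^{-m-\ell}\Big(\sum_{i<\ell}b_ir^i+\phi b_\ell r^\ell\Big)-\sigma_2\rho_m\ge(\beta\sqrt s-\sigma_2)\rho_m>2\sigma_2\rho_m.$$
Since $\mathrm{se}_{\tau_{m+\ell}}(A)\le\|C\|\le2\sigma_2$, both scores exceed $\rho_m$.

By induction, the variables are deleted in the stated order, up to permutations within blocks.

**Losses.** The block $B_{k-1}$ is deleted while more than $s$ variables remain. Hence $L(A_s)\ge N_{k-1}\rho_{k-1}^2=r^{-2(k-1)}$.

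For $w=Cz$, condition (A.2) gives $\|w_{B_m}\|=\sum_{i\ge m}a_ir^{i-m}$. Since $a(1)\le1+\sigma_2\le2\sigma_2$,
$$\sum_m\|w_{B_m}\|\le\frac{a(1)}{1-r}\le\frac{2\sigma_2}{1-r}.$$
Keeping $\tau_1,\dots,\tau_k$ therefore has loss at most $\|H\|\,(2\sigma_2/(1-r))^2$. ∎

## F Proof of Theorem 5.1

In each case we obtain $L(A_s)>0$. Thm. 4.1(i) then gives $\mathrm{OPT}_k>0$.

**Part (i).** Let $\varepsilon>0$ be small, and expand
$$h(\zeta)=(1-\zeta)^{-\mathrm i\varepsilon}=\sum_{\ell\ge0}h_\ell\zeta^\ell.$$
The partial sums and coefficients are
$$P_\ell=\sum_{j\le\ell}h_j=\prod_{j=1}^\ell\Big(1+\frac{\mathrm i\varepsilon}j\Big),\qquad h_\ell=\frac{\mathrm i\varepsilon}\ell P_{\ell-1}\quad(\ell\ge1).$$
We have $|P_\ell|\le2$, and hence $|h_\ell|\le2\varepsilon$ for $\ell\ge1$. Put
$$x=e^{-\pi/(2\varepsilon)},\qquad\lambda=\sqrt{1-x},\qquad\ell_*=\lfloor x^{-2}/e\rfloor.$$
For $1\le\ell\le\ell_*$, the argument of $P_\ell$ lies in $[0,\varepsilon(1+\log\ell)]\subseteq[0,\pi]$. In this range, therefore, $\operatorname{Im}P_\ell\ge0$ and $\operatorname{Re}h_\ell\le0$. The remaining coefficients satisfy
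$$\sum_{\ell>\ell_*}\lambda^\ell|h_\ell|\le\frac2x\,e^{-1/(2ex)}=o(\varepsilon^2).\tag{7}$$

Set $b_0=\varepsilon^2$ and $g_0=1$. For $\ell\ge1$, set
$$a_\ell=\lambda^\ell|\operatorname{Re}h_\ell|+\varepsilon^{\ell+1},\qquad b_\ell=-f_\ell=\lambda^\ell\operatorname{Im}h_\ell,\qquad g_\ell=\lambda^\ell\operatorname{Re}h_\ell.$$

*Condition (A.1).* By (7), for $|\zeta|\le1$ the matrix $M(\zeta)$ is within $4\varepsilon^2$ in norm of
$$\sum_{\ell\ge0}(\lambda\zeta)^\ell\begin{pmatrix}\operatorname{Re}h_\ell&-\operatorname{Im}h_\ell\\ \operatorname{Im}h_\ell&\operatorname{Re}h_\ell\end{pmatrix}.$$
This matrix is normal, with eigenvalues $(1-\lambda\zeta)^{\pm\mathrm i\varepsilon}$. Their moduli lie in $[e^{-\pi\varepsilon/2},e^{\pi\varepsilon/2}]$. We may take $\sigma_1=e^{-\pi\varepsilon/2}-4\varepsilon^2$ and $\sigma_2=e^{\pi\varepsilon/2}+4\varepsilon^2$.

*Condition (A.2).* Since $h(\lambda^2)=\mathrm i$, we have $a(\lambda)\ge1-\operatorname{Re}h(\lambda^2)=1$. Also $a(1/2)=O(\varepsilon)$. So $a(r)=1$ for some $r\in(1/2,\lambda]$. For $\ell\ge1$,
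$$\sum_{i>\ell}a_ir^i\ge\varepsilon^{\ell+2}r^{\ell+1}\ge(\varepsilon^4r)^\ell.$$
We may take $\theta=\varepsilon^4$.

*Condition (A.3).* By summation by parts, $\sum_{j\le\ell}h_j(\lambda r)^j$ is a convex combination of $P_0,\dots,P_\ell$. Its imaginary part is nonnegative for $\ell\le\ell_*$, and later terms are controlled by (7). We may take $\beta=\varepsilon^2/2$.

Apply Lemma 5.1 with $q=4\varepsilon^{-8}$. Note that $r^{-2}\ge e^x$ and $1-r\ge x/2$. For all small $\varepsilon$, all $k\ge2$ and all $s\ge\max\{k,\varepsilon^{-5}\}$, we obtain an instance on which both methods satisfy
$$p\le3sq^k,\qquad\log\operatorname{cond}(H)\le2\pi\varepsilon+K_1\varepsilon^2,\qquad\frac{L(A_s)}{\mathrm{OPT}_k}\ge\frac{x^2e^{xk}}{K_1},\tag{8}$$
where $K_1$ is an absolute constant.

Given $\kappa$ near one, choose $\varepsilon$ with $2\pi\varepsilon+K_1\varepsilon^2=\log\kappa$. Then $\log x=-\pi^2/\log\kappa+O(1)$ and $\log q=O(\log(1/\log\kappa))$. Since $e^{xk}=q^{kx/\log q}$, part (i) follows.

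**Part (ii).** Choose $\Gamma>\gamma$ with $\Gamma(1+\sqrt2\,\Gamma^{-1/4})^2<\sqrt\kappa$. Let $\theta<1$ be close to one, and put $r=\theta^\Gamma$ and $d=\sqrt\Gamma$. Define
$$a(\zeta)=\frac{(1/r-\theta)\zeta}{1-\theta\zeta},\qquad b(\zeta)=\sqrt{\frac{d(1/r-r)}{1-\theta\zeta}},\qquad f(\zeta)=-\zeta b(\zeta),\qquad g(\zeta)=d.$$
The tail bound in (A.2) holds with equality. All coefficients of $b$ are positive, so (A.3) holds with $\beta=b_0$.

We have $\det M=dS$, where $S(\zeta)=(1-r\zeta)/(1-\theta\zeta)$ has no zero in the closed disc. By the maximum principle, it suffices to bound $M$ and $M^{-1}$ on the unit circle. There,
$$\frac{1+r}{1+\theta}\le|S|\le\frac{1-r}{1-\theta}\le\Gamma,\qquad|1-a|=\frac{|S|}r,\qquad|b|^2=|f|^2\le\frac{d(1+r)}r\,|S|.$$
Both $M$ and its adjugate have norm at most $\max\{|S|/r,d\}+|b|$. As $\theta\uparrow1$, this gives
$$\|M\|\le(1+o(1))\big(\Gamma+\sqrt{2d\Gamma}\big),\qquad\|M^{-1}\|\le(1+o(1))\big(1+\sqrt{2/d}\big).$$
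The product of these bounds tends to $\Gamma(1+\sqrt2\,\Gamma^{-1/4})^2$. Fix $\theta$ so that (A.1) holds with $\sigma_2/\sigma_1<\sqrt\kappa$. Lemma 5.1 with $q=r^{-2/\gamma}>\theta^{-2}$ now proves (ii).

**Part (iii).** Let $\Lambda\ge2$ be a power of two, and let $\theta=2^{-1/\Lambda}$.

*Signs.* We define signs $\chi_\ell$ for $\ell\ge1$. For $0\le j<\log_2\Lambda$, divide the segment $j\Lambda<\ell\le(j+1)\Lambda$ into runs of length $2^j$. Give its $i$-th run the sign $\epsilon_i$ of Lemma H.2. All later indices form one final run with sign $+1$. In particular, $\chi_1=1$.

Let $\mathcal J$ be the set of indices $\ell\ge2$ at which a run starts. Put $t_\ell=2\chi_\ell-4\chi_{\ell-1}$ for $\ell\ge2$. We claim that
$$\sup_{|\zeta|\le1}\Big|\sum_{\ell\in\mathcal J}t_\ell\zeta^\ell\Big|=O(\sqrt\Lambda),\qquad\sup_{|\zeta|=\theta}\Big|\sum_{\ell\ge2,\ \ell\notin\mathcal J}t_\ell\zeta^\ell\Big|=O(\sqrt\Lambda).\tag{9}$$

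On the unit circle, the sum of $\chi_\ell\zeta^\ell$ over the first indices of the runs in segment $j$ has modulus at most $5\sqrt{\Lambda/2^j}$. The same holds for the last indices. Summing over $j$ and using the maximum principle proves the first bound.

On the unit circle, any initial partial sum of $\chi_\ell\zeta^\ell$ within segment $j$ has modulus at most $2^j(5\sqrt{\Lambda/2^j}+1)\le6\sqrt{2^j\Lambda}$. By summation by parts, the segment contributes at most $2^{-j}\cdot6\sqrt{2^j\Lambda}$ when $|\zeta|=\theta$. The final run contributes at most $1/(\Lambda(1-\theta))\le2$. Hence, on $|\zeta|=\theta$,
$$\sum_{\ell\ge2}t_\ell\zeta^\ell=(2-4\zeta)\sum_{\ell\ge1}\chi_\ell\zeta^\ell-2\zeta=O(\sqrt\Lambda).$$
Subtracting the sum over $\mathcal J$ proves the second bound.

*The instance.* Let $N_m=\lceil s\theta^{-2(k-m)}\rceil$ and $\rho_m=2^m$ for $1\le m\le k$. Stage $m$ consists of $N_m$ pairs $(\mathsf a_{m,i},\mathsf b_{m,i})$ followed by one variable $\tau_m$. Define
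$$(Tv)_{m,i}=\sum_{\substack{2\le\ell<m\\ \ell\in\mathcal J}}t_\ell\,v_{\mathsf b_{m-\ell,i}}+\sum_{\substack{2\le\ell<m\\ \ell\notin\mathcal J}}\frac{t_\ell}{N_{m-\ell}}\sum_{i'}v_{\mathsf b_{m-\ell,i'}}.$$
The first term is a direct sum over $i$ of Toeplitz matrices. The second acts on normalized block sums with entries $t_\ell\sqrt{N_m/N_{m-\ell}}$. It is conjugate to the Toeplitz matrix with entries $t_\ell\theta^\ell$, $\ell\notin\mathcal J$, by a diagonal matrix of condition number at most $\sqrt2$. By (9) and Lemma H.1, $\|T\|\le d:=K_2\sqrt\Lambda$ for an absolute constant $K_2\ge1$.

Define $C$ by
$$(Cv)_{\mathsf a_{m,i}}=d\,v_{\mathsf a_{m,i}}+(Tv)_{m,i},\qquad(Cv)_{\tau_m}=v_{\tau_m}+N_m^{-1/2}\sum_iv_{\mathsf b_{m,i}},$$
$$(Cv)_{\mathsf b_{m,i}}=v_{\mathsf b_{m,i}}+(Cv)_{\mathsf a_{m,i}}-\frac{2\,(Cv)_{\tau_{m-1}}}{1+\sqrt{N_{m-1}}},\tag{10}$$
where the last term is absent for $m=1$. Set
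$$z_{\mathsf a_{m,i}}=\rho_m/d,\qquad z_{\mathsf b_{m,i}}=z_{\tau_m}=\rho_m.$$
The matrix $C$ is lower triangular in every order that takes the stages in turn, places each $\mathsf a$ before its partner, and ends stage $m$ with $\tau_m$.

We can write $C=(I+U_1)\Delta(I+U_2)$. Here $\Delta$ is diagonal, with entries $d$ on the $\mathsf a$-variables and one elsewhere. The matrix $U_2$ maps the $\mathsf b$-coordinates to the others, and $U_1$ maps the others to the $\mathsf b$-coordinates. Thus $U_1^2=U_2^2=0$, with $\|U_1\|\le3$ and $\|U_2\|\le2$. It follows that $\|C\|\le12d$ and $\|C^{-1}\|\le12$. Hence
$$\operatorname{cond}(H)\le144^2K_2^2\Lambda,\qquad\|H\|\le144.$$

*Order of deletion.* We compute $u^A=C(z1_A)$ along any order of the kind just described.

At the start of stage $m-\ell$, with $\ell\ge1$, the coefficient of $\mathsf a_{m,i}$ is the telescoping sum
$$\rho_m+\sum_{l=2}^\ell t_l\rho_{m-l}=2\chi_\ell\rho_{m-\ell}.$$
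For $\ell\ge2$, it moves during that stage to $4\chi_{\ell-1}\rho_{m-\ell}$. If $\ell\in\mathcal J$, it moves in a single jump. Otherwise, it passes through convex combinations of two numbers of the same sign. In either case its magnitude stays at least $2\rho_{m-\ell}$. From stage $m-1$ until its deletion, it equals $\rho_m$.

The coefficient of $\tau_m$ equals $\rho_m(1+\sqrt{N_m})$ until stage $m$ begins. During stage $m$, it equals $\rho_m(1+l/\sqrt{N_m})$ when $l$ of that stage's $\mathsf b$-variables remain.

By (10), the coefficient of $\mathsf b_{m,i}$ equals that of its partner until stage $m-1$ begins. During stage $m-1$ it lies in $[\rho_m,2\rho_m]$. During stage $m$ it equals $2\rho_m$ while its partner remains, and $\rho_m$ afterwards.

So during stage $m$, every variable of a later stage has magnitude at least $2\rho_m$. The smallest magnitude is $\rho_m$. It is attained only by the stage's $\mathsf a$-variables, by its $\mathsf b$-variables whose partners are gone, and by $\tau_m$ once all pairs are gone. By induction, IMP follows an order of the stated kind.

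*Losses.* The same formulas at the start of stage one show that $|w_j|\le4$ outside $\{\tau_1,\dots,\tau_k\}$. Therefore $\mathrm{OPT}_k\le144\cdot16\,p$. Also,
$$L(A_s)\ge N_{k-1}\rho_{k-1}^2\ge s\,4^{k-1}.$$
With $q=4^{1/\Lambda}$, we have $p=O_\Lambda(sq^k)$. The ratio is thus at least a constant times $q^{(\Lambda-1)k}$. Taking the largest power of two $\Lambda$ with $144^2K_2^2\Lambda\le\kappa$ proves (iii). ∎

## G Proof of Theorem 5.2

*Proof.* Take $s=k$ in Thm. 4.1, so that $Q\le p+1$. This gives all the upper bounds on $\gamma_+$.

In Thm. 5.1, take $s=k$ and let $k$ be the largest integer with $Kkq^k\le p$. Then $k\log q\sim\log p$, so $\gamma_-(\kappa)\ge\gamma$ in each case of that theorem. This proves (ii) and (iii). Part (i) follows because $R$ is nondecreasing in $\kappa$.

For (iv), first let $t=(1-\eta)\pi^2$ with $\eta\in(0,1)$. For large $p$, Thm. 4.1(iii) applies to $\kappa_p$ with $\gamma\le1/\log p$. Hence $R(p,\kappa_p)\le e^2K_\eta$.

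Now let $t>\pi^2$, and fix $t'\in(\pi^2,t)$. Use (8) with
$$\varepsilon=\frac{t'}{2\pi\log\log p},\qquad s=k=\left\lfloor\frac{\log p}{2\log q}\right\rfloor.$$
For large $p$, we have $k\ge\varepsilon^{-5}$. The instance then has at most $3k\sqrt p\le p$ variables and condition number at most $\kappa_p$. Here $x=(\log p)^{-\pi^2/t'}$ and $\log q=O(\log\log\log p)$. Thus $xk$ exceeds a fixed positive power of $\log p$, and $x^2e^{xk}\to\infty$. ∎

## H Technical lemmas

**Lemma H.1.** *Let $M(\zeta)=\sum_{\ell\ge0}M_\ell\zeta^\ell$ have absolutely summable square matrix coefficients. Every finite lower triangular block Toeplitz matrix $(M_{m-m'})_{m\ge m'}$ has norm at most $\sup_{|\zeta|=1}\|M(\zeta)\|$. If $M(\zeta)$ is invertible for all $|\zeta|\le1$, the inverse of this Toeplitz matrix has norm at most $\sup_{|\zeta|=1}\|M(\zeta)^{-1}\|$.*

*Proof.* The matrix multiplies a vector polynomial by $M$ and discards the coefficients of high degree. Parseval's identity gives the first bound. Its inverse is the same operation with the bounded analytic function $M^{-1}$, which gives the second. ∎

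**Lemma H.2** (Rudin–Shapiro signs [20])**.** *There are signs $\epsilon_1=1,\epsilon_2,\ldots\in\{-1,1\}$ such that*
$$\Big|\sum_{i=1}^N\epsilon_i\zeta^i\Big|\le5\sqrt N\qquad\text{for all }N\ge1\text{ and }|\zeta|=1.$$
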